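\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Contextual Dynamic Pricing with Self-Selected Privacy:\\ The Minimax Regret of Every Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual dynamic pricing when each of $T$ consumers chooses her own level of local differential privacy (LDP), possibly none, and the choice may depend arbitrarily on her $d$ features. For every joint distribution of features and privacy levels, we identify the minimax regret with the value of one convex experimental design problem. The two agree up to a factor $\log T$, which is sometimes necessary, and up to constants free of the dimension and the distribution. This holds at all horizons for linear demand, and after a polynomial burn-in for generalized linear demand.

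In the mixed privacy model of Zhao, Jiang and Yu, a random fraction $\rho$ of consumers is public and the others require $\epsilon_0$-LDP. Our formula then gives the rate $\min\{T/d,\ \sqrt{dT}+d/\rho,\ d\sqrt T/\epsilon_0\}$. Privacy is therefore free, up to a logarithm, once about $\sqrt{dT}$ consumers are public, whereas the previous bound requires a constant fraction. We show that the previous bound is optimal among policies whose prices ignore the privacy choice. Under self-selection, the long-run regret obeys a private version of Elfving's theorem. With one private level, a single policy attains our bound without knowing the features or who chooses to be public.
\end{abstract}

\noindent\textbf{Keywords}: Online learning, Personalized privacy, Optimal design, Minimax optimality.

\section{Introduction}

Firms that personalize prices usually let consumers decide how much data to share. Some share everything, some accept a randomized report, and some share almost nothing. Those who share need not resemble those who do not. The firm must learn demand from this uneven sample and still price well for everybody.

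\citet{zjy} initiated the study of this question. A consumer with features $z_t\in\R^d$ who is offered price $p_t$ has expected demand $m(z_t^\top\alpha-z_t^\top\beta\,p_t)$, with $(\alpha,\beta)$ unknown. For well-conditioned features, they showed that the minimax regret is $\sqrt{dT}$ without privacy and $d\sqrt T/\epsilon_0$ under $\epsilon_0$-LDP, up to logarithms. They also introduced a mixed model, in which each consumer is public with probability $\rho$ and requires $\epsilon_0$-LDP otherwise, and proved the upper bound
\begin{equation}\label{eq:old}
\widetilde O\left(\sqrt{\frac{dT}{\rho+(1-\rho)\epsilon_0^2/d}}\right).
\end{equation}
This suggests that privacy acts through an effective sample size, with a private consumer worth $\epsilon_0^2/d$ of a public one. No lower bound was given for the mixed model.

A short calculation shows why an effective sample size cannot be the answer. Experiments on $\tau$ public consumers give squared prediction error $d/\tau$. A firm that experiments on everybody pays for $\tau/\rho$ experiments to obtain them, which leads to regret $\sqrt{dT/\rho}$. However, the privacy choice is made before the price is quoted. A firm that experiments on public consumers alone pays only $\tau$. A small $\rho$ then merely slows learning down: the error at time $t$ is $d/(\rho t)$, which adds up to $(d/\rho)\log T$.

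The real problem is thus to decide on whom to experiment and what to ask them. It is no longer elementary when volunteers are rare in some directions of the feature space and absent in others, or when many privacy levels coexist. We solve it for every population.

\subsection{Our contributions}

First, we attach to each joint law $P$ of features and privacy levels a convex design problem with value $\cC_T(P)$, and prove that the minimax regret $R_T^*(P)$ satisfies
\begin{equation}\label{eq:main}
c\,\cC_T(P)\ \le\ R_T^*(P)\ \le\ C\sum_{k\ge0:\,2^k\le T}\cC_{2^k}(P)\ \le\ C(1+\log_2T)\,\cC_T(P).
\end{equation}
The constants do not depend on $d$, $T$ or $P$. For linear demand, \eqref{eq:main} needs no condition on the horizon, the eigenvalues or the privacy levels (Theorems \ref{thm:linear} and \ref{thm:lower}). For other links, such as the logistic, the lower bound is unchanged and the upper bound needs a polynomial burn-in. To our knowledge, no earlier result determines the regret of private pricing population by population. Even for estimation at a common privacy level, the characterization of \citet{clrs} is sharp only up to polynomial factors in $d$.

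Second, we show that the population need not be known when there is one private level. A single policy attains the upper bound in \eqref{eq:main} under arbitrary self-selection, however rare the public consumers are (Theorem \ref{thm:glm}).

Third, we evaluate the formula. We obtain the minimax rate of the mixed model, and more generally of any distribution of privacy levels independent of the features (Corollary \ref{cor:indep}). At $\rho=\sqrt{d/T}$ and large $T$, it improves \eqref{eq:old} by $\sqrt d/\epsilon_0$, which is the entire cost of privacy. We also show that \eqref{eq:old} is optimal if prices may not depend on the privacy choice (Theorem \ref{thm:blind}). Under self-selection, we determine the long-run regret up to constants (Corollary \ref{cor:elfving}).

\textbf{Literature review}: Related work and the origins of our tools are discussed in Section \ref{sec:lit}.

Section \ref{sec:upper} gives the model and the upper bounds, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:cost} the explicit rates. Proofs are in the supplement.

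\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Let $\langle X,Y\rangle=\tr(X^\top Y)$ and $\|X\|_A=\|A^{1/2}X\|_F$. The standard basis is $e_1,\dots,e_d$. Positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(m,a_0,b_0,r,l,u)$ below, and on $c_1,c_2,c_3$ where these are introduced.

\section{An upper bound on the regret for every population}\label{sec:upper}

\subsection{Problem setup}

\textbf{Model setup}: Consumer $t$ has features $z_t$ with $\|z_t\|\le1$ and a privacy level $\epsilon_t$. The pairs $(z_t,\epsilon_t)$ are i.i.d.\ from a law $P$, called the \emph{population}. The support $\mathcal E\subset(0,\infty]$ of the level is finite, of any size, and level $\infty$ means public. Passing to the span of the features, we take $\Sigma=\E(zz^\top)$ to be invertible, and put $\lambda_z=\lambda_{\min}(\Sigma)$.

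Prices lie in $[l,u]\subset[0,\infty)$. Given $(z_t,p_t)$, the demand $y_t\in[0,1]$ is independent of everything else and has mean $m(\eta_\theta(z_t,p_t))$, where
\[
\eta_\theta(z,p)=a_0+z^\top\alpha-(b_0+z^\top\beta)p,\qquad
\theta=(\alpha,\beta)\in\Theta=\{\|\alpha\|\le r,\ \|\beta\|\le r\}\subset\R^{d\times2}.
\]
The baseline $(a_0,b_0)$ is known. If the features include an intercept or are segment indicators, it can be absorbed into $\theta$. This is then the mean model of \citet{zjy}, with a parameter set of constant radius centred at a homogeneous market.

\begin{ass}\label{ass:model}
Let $\mathcal R=[a_0-r,a_0+r]\times[b_0-r,b_0+r]$. (a) On a neighbourhood of $\{a-bp:(a,b)\in\mathcal R,\ p\in[l,u]\}$, the function $m$ is $C^3$ with $0<m<1$ and $m'>0$. (b) For $(a,b)\in\mathcal R$, the revenue $p\,m(a-bp)$ has a unique maximizer $\varphi(a,b)$ on $[l,u]$. It is interior, and the second derivative in $p$ is negative there.
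\end{ass}

This assumption is in force throughout. It holds for logistic demand with $b_0>r$ and a wide price range. It also holds for linear demand with, for example, $a_0=b_0=1$, $r=1/10$ and $[l,u]=[1/4,3/4]$. By the implicit function theorem and compactness, $\varphi$ is $C^1$ on $\mathcal R$, and
\begin{equation}\label{eq:quad}
\varphi\,m(a-b\varphi)-p\,m(a-bp)\asymp(p-\varphi)^2,\qquad\varphi=\varphi(a,b).
\end{equation}

\textbf{Pricing policies and performance metric}: The seller observes $\epsilon_t$. Let $\cG_t$ consist of the earlier levels, the earlier messages and the seller's own randomization. The price is computed on the consumer's device, which then privatizes $s_t=(z_t,p_t,y_t)$:
\[
p_t\sim A_t(\cdot\mid z_t,\epsilon_t,\cG_t),\qquad w_t\sim Q_t(\cdot\mid s_t,\epsilon_t,\cG_t).
\]
For finite $\epsilon_t$ we require $Q_t(B\mid s,\epsilon_t,\cG_t)\le e^{\epsilon_t}Q_t(B\mid s',\epsilon_t,\cG_t)$ for all $B,s,s'$. As in \citet{zjy}, the privacy choice itself is not hidden. The regret $R_T$ is the total loss \eqref{eq:quad} over $T$ consumers. We define $R_T^*(P)=\inf\sup\E R_T$, with the infimum over these policies and the supremum over $\theta\in\Theta$ and demand laws with the stated mean.

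A population has \emph{two levels} if $\mathcal E\subseteq\{\epsilon_0,\infty\}$ with $\epsilon_0\le1$. We then write $\rho=\PP(\epsilon=\infty)$ and $q=1-\rho$.

\subsection{The design problem}

Let $\gamma=\gamma(\epsilon)=1-e^{-\epsilon}$, which is of order $\min(\epsilon,1)$.

\begin{defn}
A \emph{design} is a random pair $(\delta,v)\in[-1,1]\times\R^d$, jointly distributed with $(z,\epsilon)\sim P$, such that at each finite level
\begin{equation}\label{eq:design}
\PP(v\in B\mid z,\epsilon)\le e^\epsilon\,\PP(v\in B\mid\epsilon)\quad\text{for all }B.
\end{equation}
We require $N=\E(\|v\|^2/\gamma^2)<\infty$ and write $M=\E(\delta vz^\top)$. The \emph{design value} is
\begin{equation}\label{eq:value}
\cC_n(P)=\inf_{\text{designs}}\Big\{n\,\E\delta^2+N+n\,\|\Sigma^{1/2}-M\|_\op^2\Big\}.
\end{equation}
\end{defn}

Here $\delta$ is the size of a price experiment and $v$ is the direction in which its outcome moves the estimate. The three terms are the cost of the experiments, the noise and the bias. Mixing two designs gives a design, so the problem is convex. It involves neither the link nor any sequential decision.

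Clearly $\cC_n$ is nondecreasing and $\cC_n/n$ is nonincreasing. Hence $\overline\cC_T=\sum_{k\ge0:\,2^k\le T}\cC_{2^k}$ lies between $\cC_T/2$ and $(1+\log_2T)\cC_T$.

\subsection{The Design-Doubling algorithm}

Algorithm \ref{alg:round} carries out a design on one consumer. Let $\nu_\epsilon$ be the law of $v$ given $\epsilon$. For finite $\epsilon$, let $f_\epsilon(z,\cdot)\le e^\epsilon$ be the density of $v$ given $(z,\epsilon)$ with respect to $\nu_\epsilon$. Put $c_p=(\min\varphi-l)/2$, and let $G$ be a constant bounding the entries of $g$ below.

\begin{alg}[One round]\label{alg:round}
The input is a design and an estimate $\wh\theta\in\Theta$. The greedy price is $\wh p=\varphi(a_0+z^\top\wh\alpha,b_0+z^\top\wh\beta)$. For finite $\epsilon$, let $L=\lceil e^\epsilon\rceil$ and use the alphabet $\{1,\dots,L\}\times\{\pm1\}^2$.
\begin{enumerate}
\item[a.] (Menu) The seller sends $v_1,\dots,v_L$, drawn i.i.d.\ from $\nu_\epsilon$. The device accepts each $v_j$ independently with probability $f_\epsilon(z,v_j)/L$. If it accepts none, it quotes $\wh p$, sends a uniform letter, and skips to step d. Otherwise, let $j$ be the first accepted index, set $v=v_j$, and draw $\delta$ from its law given $(z,\epsilon,v)$.
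\item[b.] (Experiment) Draw a fair sign $\xi$. Quote $p=\bar p+c_p\xi\delta$, where $\bar p=\wh p-c_p|\delta|$, and compute
\[
g=\frac{y-m(\eta_{\wh\theta}(z,p))}{m'(\eta_{\wh\theta}(z,p))}\ \big(\delta-\xi\bar p/c_p,\ -\xi/c_p\big)^\top .
\]
\item[c.] (Privatization) Draw $b\in\{\pm1\}^2$ with mean $g/G$. Send $(j,b)$ with probability $\chi=(e^\epsilon-1)/(e^\epsilon-1+4L)$, and a uniform letter otherwise.
\item[d.] (Decoding) On receiving $(j',b')$, the seller records $W=Gv_{j'}b'^\top/(\chi\chi')$, where $\chi'=1-(1-1/L)^L$.
\end{enumerate}
A public consumer draws $(\delta,v)$ directly, runs step b, and sends $z$ and $W=vg^\top$.
\end{alg}

\begin{alg}[Design-Doubling]\label{alg:main}
Set $\wh\theta_0=0$. Epoch $k=0,1,\dots$ consists of the $n=2^k$ consumers $t\in[2^k,2^{k+1})$. Choose a design whose objective in \eqref{eq:value} is at most $2\cC_n$, and run Algorithm \ref{alg:round} with $\wh\theta_k$ throughout the epoch. With $\overline W_k$ the average record, let $\wh\theta_{k+1}$ be the $\|\cdot\|_\Sigma$-projection of $\wh\theta_k+\Sigma^{-1/2}\overline W_k$ onto $\Theta$.
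\end{alg}

\begin{thm}\label{thm:linear}
If $m$ is affine, then for every $d$, $P$ and $T$, Algorithm \ref{alg:main} respects every consumer's privacy level and satisfies $\E R_T\le C\,\overline\cC_T(P)$.
\end{thm}

The algorithm does not need $T$. Its price is either $\wh p$ or $\wh p-2c_p|\delta|$, so every experiment is a discount. Nobody pays more than the greedy price because she agreed to share data.

\subsection{General links and unknown populations}

For a nonlinear link, the update is a Newton step and needs a warm start. For an unknown population, the design must itself be learned.

\begin{thm}\label{thm:glm}
Let $T\ge C$ and $K=T^{1/150}$. Suppose that $d$, $1/\lambda_z$ and $\max_{\epsilon\in\mathcal E}1/\gamma(\epsilon)$ are at most $K$.
\begin{enumerate}
\item[(i)] For any link, $R_T^*(P)\le C\,\overline\cC_T(P)$.
\item[(ii)] There is one policy, depending only on $(d,T,\epsilon_0)$ and the quantities in Assumption \ref{ass:model}, that satisfies $\E R_T\le C\,\overline\cC_T(P)$ for all such two-level populations with $q\ge1/K$.
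\end{enumerate}
\end{thm}

We have not tried to optimize the exponent. Part (ii) places no separate condition on the share or the features of the public consumers, so it covers the critical range $\rho\asymp\sqrt{d/T}$. Its policy solves one convex program in a $d\times d$ matrix per epoch.

\section{Minimax lower bounds on the regret}\label{sec:lower}

\begin{thm}\label{thm:lower}
For any link and every $d$, $P$ and $T$, we have $R_T^*(P)\ge c\,\cC_T(P)$, already for binary demand.
\end{thm}

\noindent\textbf{Sketch of proof.} The dual of \eqref{eq:value} is
\begin{equation}\label{eq:dual}
\cC_n=\max_{Y\in\R^{d\times d}}\Big\{2\sqrt n\tr(Y\Sigma^{1/2})-n\Phi(Y)-\|Y\|_*^2\Big\},
\end{equation}
where $\Phi(Y)=\sup_{\text{designs}}\E(2\delta v^\top Yz-\delta^2-\|v\|^2/\gamma^2)$. The matrix $Y$ prices information in each direction, and $\Phi(Y)$ is the best surplus available from one consumer.
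\begin{itemize}
\item[S1.] (From policies to designs) The score of any private message can be turned into a design. Its Fisher information, weighted by $Y$, is therefore bounded by $\Phi(Y)$ plus the cost of the experiment.
\item[S2.] (From the dual to a prior) A near-optimal $Y$ yields a prior for the van Trees inequality. The prior must be wide enough to be hard. It must also be narrow enough that following the optimal price provides little free exploration. The sum of two explicit precision matrices meets both needs.
\end{itemize}

\begin{rem}\label{rem:log}
The logarithm in \eqref{eq:main} cannot be removed. For $d=1$, $z\equiv1$ and $\rho=\epsilon_0=T^{-1/2}$, we have $\cC_T\asymp\sqrt T$ and $R_T^*\gtrsim\sqrt T\log T$.
\end{rem}

The same argument explains \eqref{eq:old}. We use the setting of \citet{zjy}.

\begin{ass}\label{ass:indep}
The level is independent of the features, and $(c_1/d)I\preceq\Sigma\preceq(c_2/d)I$.
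\end{ass}

Call a policy \emph{privacy-blind} if $A_t$ does not depend on $\epsilon_t$. The algorithm behind \eqref{eq:old} is of this kind.

\begin{thm}\label{thm:blind}
For a two-level population satisfying Assumption \ref{ass:indep}, every privacy-blind policy has worst-case expected regret at least
\[
c\min\left\{\frac Td,\ \sqrt{\frac{dT}{\rho+(1-\rho)\epsilon_0^2/d}}\right\}.
\]
\end{thm}

The term $T/d$ is the regret of always quoting the baseline price. It matters only at short horizons.

\section{The cost of privacy}\label{sec:cost}

\subsection{Privacy levels independent of the features}

\begin{cor}\label{cor:indep}
Suppose that Assumption \ref{ass:indep} holds, and put $\kappa(\epsilon)=\min(\epsilon^2,\epsilon,d)/d$.
\begin{enumerate}
\item[(i)] We have
\[
\cC_T\lesssim\min\left\{\frac Td,\ \inf_{x:\mathcal E\to[0,1]}\Big(T\,\E x(\epsilon)+\frac d{\E\{x(\epsilon)\kappa(\epsilon)\}}\Big)\right\}.
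\]
The reverse inequality holds if $\mathcal E\subset(0,1]\cup\{\infty\}$. It also holds if $\E\exp\{d(\zeta^\top z)^2/c_3\}\le2$ for all unit vectors $\zeta$.
\item[(ii)] With two levels, $\cC_T\asymp\min\{T/d,\ \sqrt{dT}+d/\rho,\ d\sqrt T/\epsilon_0\}$.
\end{enumerate}
\end{cor}

The best $x$ is a threshold rule that experiments on the least private consumers. Regret thus depends on the upper tail of the privacy levels and not on their average. In the mixed model at long horizons, public consumers start to help when there are $\epsilon_0\sqrt T$ of them, and remove the cost of privacy when there are $\sqrt{dT}$.

\begin{rem}
The middle term needs no burn-in and no knowledge of $P$, for any link. Offer a uniform price in $\{l,u\}$ to the first $\tau=\lceil\sqrt{dT\log T}\rceil$ public consumers. Price everybody else greedily from the least squares fit over $\Theta$ to the $n_t$ experiments so far. The standard bound for bounded parametric least squares \citep[Theorem 11.4]{gyorfi} gives $\E(\|\wh\theta-\theta\|_\Sigma^2\mid n_t)\lesssim d\log T/(n_t+1)$. Since $\E(n_t+1)^{-1}\le1/\tau+1/(\rho t)$, the regret is $O(\sqrt{dT\log T}+d\rho^{-1}\log^2T)$.
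\end{rem}

\subsection{Self-selected privacy levels}

For each level, define
\[
\omega_\epsilon(Y)=\gamma(\epsilon)^2\sup\Big\{\E\big[f(z)(\zeta^\top Yz)^2\mid\epsilon\big]:\ \|\zeta\|=1,\ f\text{ bounded},\ 0\le f\le e^\epsilon,\ \E[f\mid\epsilon]=1\Big\}.
\]
The supremum over $f$ averages $(\zeta^\top Yz)^2$ over its top $e^{-\epsilon}$ fraction. In particular, $\omega_\infty(Y)$ is the essential supremum of $\|Yz\|^2$ among public consumers.

\begin{cor}\label{cor:elfving}
Let $\Gamma(P)=\max\{\tr(Y\Sigma^{1/2}):\omega_\epsilon(Y)\le1\text{ for all }\epsilon\in\mathcal E\}$. For every population, $\cC_T/\sqrt T\to2\Gamma(P)$. Hence, for any link and all sufficiently large $T$,
\[
c\,\Gamma(P)\sqrt T\le R_T^*(P)\le C\,\Gamma(P)\sqrt T .
\]
\end{cor}

Without privacy, $\Gamma$ is the dual form of the optimal design problem of \citet{elfving} and \citet{studden}. With privacy, each level contributes one constraint, and the sizes of the groups enter only through $\Sigma$. We give two examples.

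\textbf{Unrepresentative volunteers}: Let $z=e_i$ with probability $\pi_i$, with two levels. Let $V$ be the set of segments that contain public consumers, however few. Then
\begin{equation}\label{eq:segments}
\Gamma\asymp\sum_{i\in V}\sqrt{\pi_i}+\frac{\sqrt q\,(d-|V|)}{\epsilon_0}.
\end{equation}
In the long run the firm pays for privacy only on the segments that the volunteers miss.

\textbf{The covariance does not determine the cost}: Let everybody use one level $\epsilon\in[1,d]$. Features uniform on the sphere give $\Gamma\asymp d/\sqrt\epsilon$. Features uniform on $\{e_1,\dots,e_d\}$ give $\Gamma\asymp\max(\sqrt d,\,de^{-\epsilon/2})$. Both have $\Sigma=I/d$.

\section{Conclusion}

The cost of self-selected local privacy in contextual pricing is the value of a static design problem. Our results are for bounded demand, and they leave three questions open. We do not know whether nonlinear links need a burn-in in general. We have shown adaptation to an unknown population only for two levels. For intermediate levels, we give no efficient method for solving \eqref{eq:value}.

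\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Literature review}\label{sec:lit}

\textbf{Dynamic pricing with demand learning.} The $\sqrt T$ barrier caused by an uninformative price is due to \citet{broder}, and \citet{keskin} derived it from the van Trees inequality \citep{gill}. Our lower bound uses both ideas. \citet{ban} introduced feature-dependent price sensitivity, and \citet{xu} and \citet{zjy} obtained the rate $\sqrt{dT}$. \citet{chai} obtained dimension-free regret under additional conditions on the features and the parameter; our results are specific to the population but worst-case in the parameter. Random price shocks, as in our step b, appear in \citet{nambiar}.

\textbf{Differential privacy for online learning.} \citet{csw} and \citet{cmw} introduced central and local privacy to pricing. \citet{cr} give general decision-estimation bounds under LDP, including regret $\widetilde O(\sqrt{d^3T}/\epsilon)$ for linear contextual bandits. These works use a common privacy level. Heterogeneous levels and shifted public data have been studied for estimation in the central model \citep{cc,setlur}. There the data are given, so the question of whom to experiment on does not arise.

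\textbf{Private estimation and optimal design.} The near-optimality of linear estimators through convex duality goes back to \citet{donoho}, with private counterparts in \citet{rohde} and \citet{enu}. The latter also builds hard instances from a dual solution. \citet{clrs} treat private regression under a general covariate law. Writing the score of a private message as a conditional expectation is the basis of \citet{barnes}; see also \citet{steinberger}. The factor $\min(\epsilon^2,\epsilon,d)/d$ is known from mean estimation \citep{dr}. Our menu is a form of the rejection sampling of \citet{bs} and \citet{ft}.

\section{Technical details in Section \ref{sec:upper}}

\subsection{Key technical results}

Since $\gamma\le1$, every design satisfies
\begin{equation}\label{eq:amgm}
n\E\delta^2+N\ge2\sqrt n\,\E(|\delta|\|v\|)\ge2\sqrt n\,\|M\|_\op .
\end{equation}
One of $\|M\|_\op$ and $\|\Sigma^{1/2}-M\|_\op$ is at least $\|\Sigma\|_\op^{1/2}/2$. Therefore
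\begin{equation}\label{eq:crude}
\cC_n\ge\min\big\{\sqrt{n\|\Sigma\|_\op},\ n\|\Sigma\|_\op/4\big\}.
\end{equation}

\begin{lem}\label{lem:round}
Algorithm \ref{alg:round} meets the privacy constraint. With $\Delta=\theta-\wh\theta$, its expected regret is at most $C(\E\delta^2+\|\Delta\|_\Sigma^2)$, and
\[
\E\|W\|_F^2\le CN,\qquad\|\E W-M\Delta\|_F\le C\,\E(|\delta|\|v\|)\,\|\Delta\|_F^2 .
\]
If $m$ is affine, then $\E W=M\Delta$.
\end{lem}

\begin{proof}
Menus for all levels can be drawn in advance as part of $\cG_t$. Given $(z,p)$, the level and the menu, the draws in steps a and b are independent of $y$. So the law of the letter given the raw data is a channel that does not depend on $\theta$. Whatever the data and these draws, each letter has probability between $(1-\chi)/(4L)$ and $\chi+(1-\chi)/(4L)$. The ratio of these numbers is $1+4L\chi/(1-\chi)=e^\epsilon$, which proves privacy.

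Given $(z,\epsilon)$, each menu item is accepted with probability $1/L$, and an accepted item has density $f_\epsilon(z,\cdot)$. Thus some item is accepted with probability $\chi'\ge1-1/e$, and in that case $(\delta,v)$ has the law prescribed by the design. The price lies in $[l,u]$ and is within $2c_p|\delta|$ of $\wh p$. The regret bound follows from \eqref{eq:quad} and the Lipschitz continuity of $\varphi$.

A uniform letter contributes mean zero to $W$, so $\E W=\E(vg^\top)$ under the design. The received index is either the accepted one or uniform, so $\E(\|v_{j'}\|^2\mid\epsilon)\le2\E(\|v\|^2\mid\epsilon)$. As $L\le2e^\epsilon$ gives $\chi\ge\gamma/9$, we obtain $\E\|W\|_F^2\le CN$.

Write $(\Delta_a,\Delta_b)=z^\top\Delta$ and $\wh\eta=\eta_{\wh\theta}(z,p)$. Given $(z,p)$, the fraction in step b has mean $\Delta_a-p\Delta_b+\psi(p)$, where
\[
\psi(p)=\frac{(\Delta_a-p\Delta_b)^2}{m'(\wh\eta)}\int_0^1(1-x)\,m''\big(\wh\eta+x(\Delta_a-p\Delta_b)\big)\,dx .
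\]
Average over $\xi$. The linear part contributes $\delta\Delta_b$ to the second entry of $g$, and $\delta(\Delta_a-\bar p\Delta_b)+\bar p\,\delta\Delta_b=\delta\Delta_a$ to the first. This gives $M\Delta$. Both $\psi$ and $\psi'$ are $O(\|\Delta\|_F^2)$. Hence $\delta\psi(p)$ and $\E_\xi\{\xi\psi(p)\}=\{\psi(\bar p+c_p\delta)-\psi(\bar p-c_p\delta)\}/2$ are $O(|\delta|\|\Delta\|_F^2)$. Finally, $\psi=0$ if $m$ is affine.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}

Let $\Delta_k=\theta-\wh\theta_k$ and $n=2^k$. The projection is nonexpansive, and the records within an epoch are conditionally independent. So, given the past,
\begin{equation}\label{eq:step}
\E\|\Delta_{k+1}\|_\Sigma^2\le\|\Sigma^{1/2}\Delta_k-\E W\|_F^2+CN/n .
\end{equation}
By Lemma \ref{lem:round} and $\|\Delta_k\|_F^2\le8r^2$, this is at most $C\cC_n/n$. Also $\|\Delta_0\|_\Sigma^2\le2r^2\|\Sigma\|_\op\le C\cC_1$ by \eqref{eq:crude}. The regret of epoch $k$ is at most $Cn(\E\delta^2+\E\|\Delta_k\|_\Sigma^2)\le C\cC_{2^k}$. Summing over epochs proves the theorem. \qed

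\subsection{Proof of Theorem \ref{thm:glm}}

We may assume that $K$ exceeds any fixed constant. Let $k_0$ be the least integer with $2^{k_0}\ge K^{72}$. The first $2^{k_0}-1$ consumers form a pilot, and epochs $k\ge k_0$ follow. Below, $n\ge K^{72}$. If a pilot or design step fails so that the policy is undefined, it quotes a fixed price and sends nothing.

Consider the design with $i$ uniform on $\{1,\dots,d\}$, $v=(d/s)e_i$ and $\delta=s(\Sigma^{-1/2}z)_i$, where $s^2=K^2/\sqrt n$. It has $\delta^2\le s^2K\le1$, $M=\Sigma^{1/2}$, $\E\delta^2=s^2$ and $N\le K^4/s^2$. With \eqref{eq:crude}, this gives
\begin{equation}\label{eq:range}
K^{-1/2}\le\cC_n/\sqrt n\le2K^2 .
\end{equation}

\textbf{(I) Pilot.} For a statistic $X\in[-1,1]$, a sign with mean $X/(2K)$ is private at every level, because $(2K+1)/(2K-1)\le(1-1/K)^{-1}\le e^\epsilon$. By Hoeffding's inequality, $K^{27}$ consumers estimate $\E X$ within $K^{-12}$ with probability at least $1-T^{-3}$. We make at most $K^4$ such queries, which fit in the pilot.

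With $p$ uniform on $\{l,u\}$, let $H(\theta')=\E[\{m(\eta_{\theta'}(z,p))-y\}\,z\,(1,-p)]$. Then $H(\theta)=0$, and on $\Theta$ the Jacobian of $H$ is symmetric with eigenvalues in $[c/K,C]$. Iterate $\theta'\leftarrow\Pi_\Theta(\theta'-\wh H(\theta')/C)$, where $\Pi_\Theta$ is the Euclidean projection and $\wh H$ is obtained from $2d$ queries. Each step contracts the error by $1-c/K$ and adds $O(K^{-11})$. After $CK\log K$ steps we have $\widetilde\theta\in\Theta$ with $\|\widetilde\theta-\theta\|_F\le K^{-3}$.

In case (i), set $\wh\Sigma=\Sigma$. In case (ii), let $\Sigma_0=\E(zz^\top1_{\epsilon<\infty})$. Further queries give $\wh q\in[q/2,2q]$ and symmetric matrices $\wh\Sigma$ and $S$ with
\[
\|\wh\Sigma-\Sigma\|_\op\le K^{-10},\qquad\Sigma_0+K^{-10}I\preceq S\preceq\Sigma_0+3K^{-10}I .
\]
Then $\Sigma/2\preceq\wh\Sigma\preceq2\Sigma$ and $\|\wh\Sigma^{1/2}-\Sigma^{1/2}\|_\op\le\lambda_z^{-1/2}K^{-10}\le K^{-9}$.

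\textbf{(II) Good designs suffice.} Call a design \emph{good} for $n$ if
\[
n\E\delta^2+N\le C\cC_n\quad\text{and}\quad\|\wh\Sigma^{1/2}-M\|_\op\le1/K .
\]
Run Algorithm \ref{alg:main} from $\wh\theta_{k_0}=\widetilde\theta$, with $\wh\Sigma$ in place of $\Sigma$, projecting onto $\{\theta'\in\Theta:\|\theta'-\widetilde\theta\|_F\le K^{-3}\}$. Let $\mathcal A_k$ be the event that the pilot succeeds and the designs of epochs $k_0,\dots,k$ are good. It is determined before epoch $k$ starts.

On $\mathcal A_k$ we have $\|\Delta_k\|_F\le2K^{-3}$, and $\E(|\delta|\|v\|)\le CK^2$ by \eqref{eq:amgm} and \eqref{eq:range}. Lemma \ref{lem:round} gives
\[
\|\wh\Sigma^{1/2}\Delta_k-\E W\|_F\le CK^{-1}\|\Delta_k\|_F\le CK^{-1/2}\|\Delta_k\|_{\wh\Sigma}\le\tfrac12\|\Delta_k\|_{\wh\Sigma}.
\]
Put $x_k=2^k\E(\|\Delta_k\|_{\wh\Sigma}^21_{\mathcal A_k})$. As in \eqref{eq:step}, $x_{k+1}\le x_k/2+C\cC_{2^k}$, so $\sum_kx_k\le C(K^{72}+\overline\cC_T)$. If all $\mathcal A_k$ hold with probability at least $1-1/T$, then $\E R_T\le C(K^{72}+\overline\cC_T)$. This is $O(\overline\cC_T)$, since $\cC_T\ge\sqrt{T/K}\ge K^{72}$.

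By \eqref{eq:range}, a design with objective at most $2\cC_n$ has
\begin{equation}\label{eq:smallbias}
\|\Sigma^{1/2}-M\|_\op\le2Kn^{-1/4}\le K^{-9}.
\end{equation}
It is therefore good, which proves (i). For (ii), it remains to learn a good design in each epoch with probability at least $1-T^{-2}$.

\textbf{(III) A reduced problem.} Write $\gamma_0=\gamma(\epsilon_0)$ and $\varkappa=\wh q^{1/2}/\gamma_0\in[(2K)^{-1/2},2K]$. Define
\[
\mathcal Y=\{Y:\|YS^{1/2}\|_\op\le\varkappa\},\qquad
\Psi(X)=\max_{Y\in\mathcal Y}\langle Y,\wh\Sigma^{1/2}-X\rangle=\varkappa\|(\wh\Sigma^{1/2}-X)S^{-1/2}\|_* .
\]
On $\mathcal Y$ we have $\|Y\|_\op\le2K^6$, so $\Psi$ is $2K^7$-Lipschitz in operator norm. Write $\E_1(\cdot)=\E(\cdot\,1_{\epsilon=\infty})$ and $\ell(x)=\|x\|+\|x\|^2/\sqrt n$. For $\phi:\R^d\to\R^d$, set
\[
F(\phi)=\E_1\ell(\phi(z))+\Psi\big(\E_1\phi(z)z^\top\big).
\]

We claim that $\inf F\le C\cC_n/\sqrt n$. Take a design with objective at most $2\cC_n$, and let $\phi(z)=\E(\delta v\mid z,\epsilon=\infty)$. Jensen's inequality and \eqref{eq:amgm} give $\E_1\ell(\phi)\le3\cC_n/\sqrt n$. Let $M_0=\E(\delta vz^\top1_{\epsilon<\infty})$. For $\|O\|_\op\le1$, the Cauchy--Schwarz inequality, \eqref{eq:design} and $\Sigma_0\preceq S$ give
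\[
\langle O,M_0S^{-1/2}\rangle^2\le\E\delta^2\cdot\E\{(v^\top OS^{-1/2}z)^21_{\epsilon<\infty}\}
\le e\,\E\delta^2\int\|v\|^2d\nu_{\epsilon_0}\le e\,\E\delta^2\,N\gamma_0^2/q .
\]
Hence $\varkappa\|M_0S^{-1/2}\|_*\le C\cC_n/\sqrt n$. By \eqref{eq:smallbias}, $\wh\Sigma^{1/2}-\E_1\phi z^\top$ is within $2K^{-9}$ of $M_0$. This difference adds at most $4K^{-2}\le\cC_n/\sqrt n$ to $\Psi$, proving the claim.

The conjugate of $\ell$ is $\ell^*(x)=\sqrt n(\|x\|-1)_+^2/4$. Put
\[
\phi_Y(z)=\nabla\ell^*(Yz)=\tfrac{\sqrt n}2(\|Yz\|-1)_+\,Yz/\|Yz\| .
\]
If $Y$ maximizes the concave function $\langle Y,\wh\Sigma^{1/2}\rangle-\E_1\ell^*(Yz)$ over $\mathcal Y$, then $\phi_Y$ minimizes $F$. Indeed, by Fenchel's inequality this function is a lower bound on $F$. First-order optimality shows that $Y$ attains the maximum defining $\Psi(\E_1\phi_Yz^\top)$, so the bound is attained at $\phi_Y$.

\textbf{(IV) The empirical problem.} Let $\wh\E_1$ be the empirical version of $\E_1$ over the previous $n/2$ consumers. It uses public features only. Let $\wh F$ be the corresponding objective and $\wh Y$ the corresponding maximizer, so that $\wh\phi=\phi_{\wh Y}$ minimizes $\wh F$.

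Fix $\|Y\|_\op\le2K^6$ and write $\ell_Y=\E_1\ell(\phi_Y)$. Let $X$ be $\ell(\phi_Y)$ or an entry of $\phi_Yz^\top$. Then $|X|\le\ell(\phi_Y)\le4K^{12}\sqrt n$ and $\E_1X^2\le4K^{12}\sqrt n\,\ell_Y$. Moreover, $X$ is $T$-Lipschitz in $Y$. Apply Bernstein's inequality on a $T^{-3}$-net, whose log-cardinality is $O(K^2\log T)$. With probability at least $1-T^{-2}$, for all such $Y$ and $X$,
\[
|\wh\E_1X-\E_1X|\le C\big(K^{14}n^{-1/2}\log T\big)^{1/2}(1+\ell_Y)\le K^{-10}(1+\ell_Y).
\]
Consequently $|\wh F(\phi_Y)-F(\phi_Y)|\le3K^{-2}\{1+F(\phi_Y)\}$. Both $F$ and $\wh F$ are minimized within the family $\{\phi_Y\}$. With $\wh M=\wh\E_1\wh\phi z^\top$, Step III and \eqref{eq:range} therefore give
\begin{equation}\label{eq:erm}
F(\wh\phi)+\wh F(\wh\phi)\le C\cC_n/\sqrt n\le CK^2,\qquad\|\wh M-\E_1\wh\phi z^\top\|_\op\le CK^{-7}.
\end{equation}

\textbf{(V) The design.} For a public consumer, take $\delta=\min\{1,(\|\wh\phi\|/\sqrt n)^{1/2}\}$ and $v=\wh\phi/\delta$, with $v=0$ if $\wh\phi=0$. Then $\delta v=\wh\phi$ and $n\delta^2+\|v\|^2\le2\sqrt n\,\ell(\wh\phi)$.

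For a private consumer, take the singular value decomposition $(\wh\Sigma^{1/2}-\wh M)S^{-1/2}=\sum_i\mu_i\zeta_i\zeta_i'^\top$. Let $\mu=\sum_i\mu_i=\Psi(\wh M)/\varkappa$ and $s^2=\varkappa\mu/\sqrt n$. Draw $i$ with probability $\mu_i/\mu$, independently of $z$, and set
\[
v=(\mu/s)\,\zeta_i,\qquad\delta=s\,\zeta_i'^\top S^{-1/2}z,
\]
with both zero if $\mu=0$. Here $\delta^2\le s^2K^{10}\le1$. Also $f_{\epsilon_0}\equiv1$ and $\nu_{\epsilon_0}$ is explicit, so Algorithm \ref{alg:round} can be run without knowing $P$.

Private consumers contribute at most $ns^2+q\mu^2/(s\gamma_0)^2\le3\sqrt n\,\Psi(\wh M)$ to $n\E\delta^2+N$. By \eqref{eq:erm}, the total is at most $C\cC_n$. They contribute $(\wh\Sigma^{1/2}-\wh M)S^{-1}\Sigma_0$ to $M$. This differs from $\wh\Sigma^{1/2}-\wh M$ by at most
\[
\mu\,\|S^{-1/2}(S-\Sigma_0)\|_\op\le CK^{5/2}\cdot3K^{-5}.
\]
With \eqref{eq:erm}, we get $\|\wh\Sigma^{1/2}-M\|_\op\le1/K$. The design is good. \qed

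\section{Technical details in Section \ref{sec:lower}}

\subsection{Duality}

The least value of $n\E\delta^2+N$ over designs with a given $M$ is a proper convex function of $M$. The bias term is finite and convex, and
\[
n\|\Sigma^{1/2}-M\|_\op^2=\max_Y\big\{2\sqrt n\langle Y,\Sigma^{1/2}-M\rangle-\|Y\|_*^2\big\}.
\]
Fenchel duality in $\R^{d\times d}$ lets us exchange the infimum and the maximum. Since $\langle Y,M\rangle=\E(\delta v^\top Yz)$, replacing $v$ by $\sqrt n\,v$ gives \eqref{eq:dual}.

The function $\Phi$ is convex with $0\le\Phi(Y)\le\|Y\|_\op^2$, hence continuous. Rotating $v$ shows that $\Phi(OY)=\Phi(Y)$ for orthogonal $O$.

At a finite level, \eqref{eq:design} says that $z$ given $(v,\epsilon)$ has density at most $e^\epsilon$ with respect to its law given $\epsilon$. Thus $\E\{(v^\top Yz)^2\mid v,\epsilon\}\le\omega_\epsilon(Y)\|v\|^2/\gamma^2$, which also holds for $\epsilon=\infty$. By the Cauchy--Schwarz inequality, every design satisfies
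\begin{equation}\label{eq:cs}
\E(\delta v^\top Yz\mid\epsilon)^2\le\omega_\epsilon(Y)\,\E(\delta^2\mid\epsilon)\,\E(\|v\|^2/\gamma^2\mid\epsilon).
\end{equation}

\subsection{Lower bound construction}

Let $p_0=\varphi(a_0,b_0)$. We take binary demand and $\theta=(p_0\vartheta,\vartheta)$ with $\|\vartheta\|\le r_0$, where $r_0\le r/\max(1,p_0)$. The purchase probability is
\[
m\big(a_0-b_0p+(p_0-p)z^\top\vartheta\big),
\]
so the price $p_0$ is uninformative. The optimal price is $\varphi_0(z^\top\vartheta)$, where $\varphi_0(x)=\varphi(a_0+p_0x,b_0+x)$. The mixed derivative of the revenue in $(p,x)$ at $(p_0,0)$ is $-p_0m'(a_0-b_0p_0)\ne0$, so $\varphi_0'(0)\ne0$. Fix the constant $r_0$ small enough that $|\varphi_0'|\asymp1$ on $[-r_0,r_0]$.

The score of $y_t$ with respect to $\vartheta$ is $\sigma_tz_t$, where $\sigma_t=(p_0-p_t)m'(y_t-m)/\{m(1-m)\}$ and $m,m'$ are evaluated at the true index. We have $|\sigma_t|\le C|p_t-p_0|$, and $\sigma_t$ has mean zero given $(z_t,p_t,\epsilon_t,\cG_t)$. Define
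\[
h_t=\E_\vartheta(\sigma_tz_t\mid w_t,\epsilon_t,\cG_t).
\]

\begin{lem}\label{lem:info}
For any policy, $\vartheta$ and $Y$, conditionally on $\cG_t$,
\begin{align}
\E\|Yh_t\|^2&\le C\{\Phi(Y)+\E(p_t-p_0)^2\},\label{eq:info1}\\
\E(\|Yh_t\|^2\mid\epsilon_t)&\le C\,\omega_{\epsilon_t}(Y)\,\E\{(p_t-p_0)^2\mid\epsilon_t\}.\label{eq:info2}
\end{align}
\end{lem}

\begin{proof}
Drop the index $t$, and let $A$ be a constant with $|\sigma|\le A/3$. We build a design level by level, viewing $h$ as a function of $w$.

If $\epsilon>1$, set $\delta=\sigma/(A\gamma)$ and $v=\gamma Yh(w)/A$. Averaging the privacy constraint over $s'$, and over $s$ given $z$, yields \eqref{eq:design}.

If $\epsilon\le1$, then $Q(\cdot\mid s)$ has a density $f(s,\cdot)\in[e^{-\epsilon},e^\epsilon]$ with respect to the law of $w$ at this level. In particular $|f-1|\le3\gamma$. By Bayes' rule and the centring of $\sigma$,
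\[
h(w)=\E_s\big[\{f(s,w)-1\}\sigma z\big].
\]
Let $w'$ be a copy of $w$ independent of $s$. Set $\delta=\{f(s,w')-1\}\sigma/(A\gamma)$ and $v=\gamma Yh(w')/A$. Now $v$ is independent of $z$, so \eqref{eq:design} holds.

In both cases $|\delta|\le3|\sigma|/A\le\min(1,C|p-p_0|)$, and
\[
\E(\delta v^\top Yz\mid\epsilon)=\E(\|v\|^2/\gamma^2\mid\epsilon)=\E(\|Yh\|^2\mid\epsilon)/A^2 .
\]
Substituting this design in the definition of $\Phi$ gives \eqref{eq:info1}. Substituting it in \eqref{eq:cs} gives \eqref{eq:info2}.
\end{proof}

Let $J\succ0$ have eigenpairs $(\lambda_i,\zeta_i)$ and satisfy $\tr J^{-1}\le1$. We associate with it the prior $\vartheta=r_0\sum_i\xi_i\lambda_i^{-1/2}\zeta_i$, where the $\xi_i$ are i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|\vartheta\|\le r_0$ and $\E\vartheta\vartheta^\top\preceq r_0^2J^{-1}$. The Fisher information of the prior is $\pi^2r_0^{-2}J$.

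\begin{lem}\label{lem:vt}
Let $\mathrm{reg}_t$ be the expected regret in round $t$ under this prior. For every $Y\ne0$,
\[
\mathrm{reg}_t\ge\frac{c\,\{\tr(Y\Sigma^{1/2})\}^2}{\tr(YJY^\top)+\sum_{i<t}\E\|Yh_i\|^2},\qquad
\E(p_t-p_0)^2\le C\{\mathrm{reg}_t+\tr(\Sigma J^{-1})\}.
\]
\end{lem}

\begin{proof}
The second claim follows from \eqref{eq:quad} and $|\varphi_0(z^\top\vartheta)-p_0|\le C|z^\top\vartheta|$.

For the first, let $\wh x_t\in[-r_0,r_0]$ minimize $|p_t-\varphi_0(x)|$. Define $\wh\vartheta=\Sigma^{-1}\E(z_t\wh x_t\mid\cG_t)$. This is an estimator, because the law of $(z_t,p_t)$ given $\cG_t$ does not involve $\vartheta$. By \eqref{eq:quad} and Bessel's inequality,
\[
\mathrm{reg}_t\ge c\,\E(\wh x_t-z_t^\top\vartheta)^2\ge c\,\E\|\wh\vartheta-\vartheta\|_\Sigma^2 .
\]

We now apply the van Trees argument. Let $L_i(\vartheta)$ be the Bernoulli likelihood ratio of $y_i$ relative to $\vartheta=0$. It is smooth, bounded and bounded away from zero. The likelihood ratio of $\cG_t$ is $\prod_{i<t}\E_0\{L_i(\vartheta)\mid w_i,\epsilon_i,\cG_i\}$. Its score is $\sum_{i<t}h_i$, a sum of martingale differences given $\vartheta$. Let $\Lambda$ be this score plus the score of the prior. Then
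\[
\E\|Y\Lambda\|^2=\pi^2r_0^{-2}\tr(YJY^\top)+\sum_{i<t}\E\|Yh_i\|^2 .
\]
The prior density vanishes on the boundary of its support, so integration by parts gives $\E\{\Lambda(\wh\vartheta-\vartheta)^\top\}=I$. Hence $\tr(Y\Sigma^{1/2})=\E\{(\wh\vartheta-\vartheta)^\top\Sigma^{1/2}Y\Lambda\}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:balance}
Let $B=Y\Sigma^{1/2}$ be symmetric and positive definite, and put $D=\sqrt T\tr B$. Suppose that a policy satisfies, for all $\|\vartheta\|\le r_0$,
\begin{equation}\label{eq:budget}
\|Y\|_*^2+\sum_{t\le T}\E\|Yh_t\|^2\le C\Big\{D+\sum_{t\le T}\E(p_t-p_0)^2\Big\}.
\end{equation}
Then its worst-case expected regret is at least $cD$.
\end{lem}

\begin{proof}
Take $J=J_1+J_2$, where $J_1=\|Y\|_*(Y^\top Y)^{-1/2}$ and $J_2=\sqrt T\,\Sigma^{1/2}B^{-1}\Sigma^{1/2}$. Then
\[
\tr J^{-1}\le\tr J_1^{-1}=1,\qquad T\tr(\Sigma J^{-1})\le T\tr(\Sigma J_2^{-1})=D,\qquad\tr(YJY^\top)=\|Y\|_*^2+D .
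\]
Let $R=\sum_t\mathrm{reg}_t$. Lemma \ref{lem:vt} gives $\sum_t\E(p_t-p_0)^2\le C(R+D)$. By \eqref{eq:budget}, every denominator in that lemma is at most $C(R+D)$. Summing over $t$ yields $R\ge cD^2/(R+D)$, and hence $R\ge cD$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:blind} and of Remark \ref{rem:log}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By continuity, some invertible $Y$ has objective at least $\cC_T/2>0$ in \eqref{eq:dual}. Multiply $Y$ on the left by an orthogonal matrix so that $Y\Sigma^{1/2}$ is symmetric and positive definite. This does not decrease the trace and leaves the other terms unchanged. Thus
\[
2D-T\Phi(Y)-\|Y\|_*^2\ge\cC_T/2 .
\]
It follows that $D\ge\cC_T/4$ and $T\Phi(Y)+\|Y\|_*^2\le2D$. By \eqref{eq:info1}, every policy satisfies \eqref{eq:budget}, and Lemma \ref{lem:balance} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
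Put $\bar\kappa=\rho+q\epsilon_0^2/d$. We have $\omega_\infty(I)\le1$ and $\omega_{\epsilon_0}(I)\le ec_2\epsilon_0^2/d$. For a privacy-blind policy, $p_t$ is independent of $\epsilon_t$ given $\cG_t$. So \eqref{eq:info2} gives $\E\|h_t\|^2\le C\bar\kappa\,\E(p_t-p_0)^2$.

Take $Y=sI$ with $s=\min(\bar\kappa^{-1/2},\sqrt{T/d^3})$. Then $D\asymp s\sqrt{dT}$ and $\|Y\|_*^2=s^2d^2\le s\sqrt{dT}$. Hence \eqref{eq:budget} holds, and Lemma \ref{lem:balance} gives the bound.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:log}]
The value of $\cC_T$ follows from Corollary \ref{cor:indep}(ii). By \eqref{eq:info2}, $\E h_t^2\le C(\rho+\epsilon_0^2)\le C/\sqrt T$. Lemma \ref{lem:vt} with $J=Y=1$ gives $\mathrm{reg}_t\ge c/(1+t/\sqrt T)$. Now sum over $t$.
\end{proof}

\section{Technical details in Section \ref{sec:cost}}

\subsection{Proof of Corollary \ref{cor:indep}}

\textbf{Upper bound in (i).} The zero design gives $c_2T/d$. Now fix $x$, not identically zero. At level $\epsilon$, let $k=\max\{1,\lfloor\min(\epsilon,d)\rfloor\}$, so that $\gamma^2k/d\asymp\kappa(\epsilon)$.

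Draw a uniform orthonormal frame $o_1,\dots,o_k$ and a fair coin $\iota\in\{0,1\}$. Let $\xi_j=\mathrm{sign}(o_j^\top z)$ if $\iota=1$, with ties broken arbitrarily, and let the $\xi_j$ be independent fair signs otherwise. Put $U=\xi_1\sum_j\xi_jo_j$. If $k=1$, then $U=o_1$ is independent of $z$. If $k\ge2$, then given the frame and $z$, each of the $2^{k-1}$ values of $U$ has probability in $[2^{-k},1]$, and $2^k\le e^\epsilon$. So $U$ satisfies \eqref{eq:design}.

Let $\mu_d=\E|o_1^\top e_1|$. H\"older's inequality with the second and fourth moments gives $\mu_d^2\ge1/(3d)$. With $Z=\E(\gamma^2kx)$, set
\[
\delta=\iota\,\xi_1\sqrt x\,\|z\|,\qquad v=\frac{2\gamma^2\sqrt x}{\mu_dZ}\,\Sigma^{-1/2}U .
\]
By rotation invariance, $\E(\delta U\mid z,\epsilon)=\sqrt x\,k\mu_dz/2$. Independence of $z$ and $\epsilon$ then gives $M=\Sigma^{1/2}$. Also $\E\delta^2\le\E x$. Since $\|U\|^2=k$, we have $N\le12d^2/(c_1Z)\asymp d/\E(x\kappa)$.

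\textbf{Lower bound in (i).} We always have $\omega_\epsilon(I)\le\gamma^2\min(1,c_2e^\epsilon/d)$. Under the exponential moment condition, Jensen's inequality also gives, for finite $\epsilon$,
\[
\E\{f\,d(\zeta^\top z)^2/c_3\}\le\log\E\big\{fe^{d(\zeta^\top z)^2/c_3}\big\}\le\epsilon+\log2 .
\]
In either case of the statement, $\omega_\epsilon(I)\lesssim\kappa(\epsilon)$.

Take any design and put $x(\epsilon)=\E(\delta^2\mid\epsilon)$. If $\|\Sigma^{1/2}-M\|_\op\ge\sqrt{c_1/d}/2$, its objective is at least $c_1T/(4d)$. Otherwise $\tr M\ge\sqrt{c_1d}/2$. By \eqref{eq:cs} and the Cauchy--Schwarz inequality, $(\tr M)^2\lesssim N\,\E(x\kappa)$. The objective is then at least $T\E x+cd/\E(x\kappa)$.

\textbf{Part (ii).} The sum $\E(x\kappa)$ is within a factor two of its larger term, so it suffices to experiment at one level. Since $\inf_{0<a\le\bar a}\{Ta+d/(a\kappa)\}\asymp\sqrt{dT/\kappa}+d/(\bar a\kappa)$, we get
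\[
\cC_T\asymp\min\Big\{\frac Td,\ \sqrt{dT}+\frac d\rho,\ \frac{d\sqrt T}{\epsilon_0}+\frac{d^2}{q\epsilon_0^2}\Big\}.
\]
The last summand can be dropped. If $q<1/2$, the middle term is already $O(d\sqrt T/\epsilon_0)$. If $q\ge1/2$ and $d\sqrt T/\epsilon_0\le T/d$, then $\sqrt T\ge d^2/\epsilon_0$, so $d^2/(q\epsilon_0^2)\le2\sqrt T/\epsilon_0$. \qed

\subsection{Proof of Corollary \ref{cor:elfving}}

We first show that $\Phi(Y)=0$ if and only if $\omega_\epsilon(Y)\le1$ at every level. The ``if'' part follows from \eqref{eq:cs}. Conversely, suppose that $\zeta$ and $f$ witness $\omega_\epsilon(Y)>1$. Let $\bar f=\max(\sup f,1/\gamma)$. At this level, set $v=s\zeta$ with probability $f(z)/\bar f$, and set $v=0$ in all other cases. Condition \eqref{eq:design} holds because $f\le e^\epsilon$ and $1-1/\bar f\ge e^{-\epsilon}$. Take $\delta=v^\top Yz$, with $s>0$ small enough that $|\delta|\le1$. Given this level, the objective defining $\Phi$ equals
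\[
s^2\big[\E\{f(\zeta^\top Yz)^2\mid\epsilon\}-\gamma^{-2}\big]/\bar f>0 .
\]

The zero set of $\Phi$ is compact, since $\E\{\omega_\epsilon(Y)/\gamma^2\}\ge\|Y\Sigma^{1/2}\|_\op^2$. By convexity, $\Phi$ grows at least linearly at infinity. By \eqref{eq:dual},
\[
\cC_n/\sqrt n=\max_Y\big\{2\tr(Y\Sigma^{1/2})-\sqrt n\,\Phi(Y)-\|Y\|_*^2/\sqrt n\big\}.
\]
Substituting a maximizer for $\Gamma$ shows that the lower limit is at least $2\Gamma$. The maximizers $Y_n$ satisfy $\sqrt n\,\Phi(Y_n)\le2\tr(Y_n\Sigma^{1/2})$. They are therefore bounded, and their limit points lie in the zero set. So the upper limit is at most $2\Gamma$.

Since $\Gamma>0$, the terms of $\overline\cC_T$ eventually grow geometrically, and $\overline\cC_T\le C\Gamma\sqrt T$ for large $T$. Theorems \ref{thm:glm}(i) and \ref{thm:lower} finish the proof. \qed

\textbf{The examples.} For \eqref{eq:segments}, feasibility forces $Y_{ii}\le1$ for $i\in V$. Taking $\zeta=e_i$ and $f=1$, it forces $Y_{ii}\le\sqrt{q/\pi_i}/\gamma(\epsilon_0)$ for $i\notin V$. The diagonal matrix with these entries divided by $\sqrt e$ is feasible, which gives \eqref{eq:segments}.

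In the second example, the sphere is covered by Corollary \ref{cor:indep}(i). For uniform segments, putting as much weight as possible on $e_i$ gives $\omega_\epsilon(Y)\ge\gamma^2\min(1,e^\epsilon/d)\,Y_{ii}^2$. Together with $\omega_\epsilon(I)\le\min(1,e^\epsilon/d)$, this gives $\Gamma\asymp\sqrt{d/\min(1,e^\epsilon/d)}$.

\begin{thebibliography}{99}\small
\bibitem[Ban and Keskin(2021)]{ban} Ban, G.-Y. and Keskin, N. B. (2021). Personalized dynamic pricing with machine learning: High-dimensional features and heterogeneous elasticity. \emph{Management Science}, 67.
\bibitem[Barnes et al.(2020)]{barnes} Barnes, L. P., Chen, W.-N. and \"Ozg\"ur, A. (2020). Fisher information under local differential privacy. \emph{IEEE J. Sel. Areas Inf. Theory}, 1.
\bibitem[Bassily and Smith(2015)]{bs} Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. \emph{STOC}.
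\bibitem[Broder and Rusmevichientong(2012)]{broder} Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research}, 60.
\bibitem[Chai et al.(2024)]{chai} Chai, J., Duan, Y., Fan, J. and Wang, K. (2024). Localized exploration in contextual dynamic pricing achieves dimension-free regret. arXiv:2412.19252.
\bibitem[Chaudhuri and Courtade(2023)]{cc} Chaudhuri, S. and Courtade, T. A. (2023). Mean estimation under heterogeneous privacy: Some privacy can be free. \emph{ISIT}.
\bibitem[Chen et al.(2025)]{clrs} Chen, F., Li, J., Rakhlin, A. and Simchi-Levi, D. (2025). Beyond covariance matrix: The statistical complexity of private linear regression. arXiv:2502.13115.
\bibitem[Chen and Rakhlin(2025)]{cr} Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.
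\bibitem[Chen et al.(2021)]{cmw} Chen, X., Miao, S. and Wang, Y. (2021). Differential privacy in personalized pricing with nonparametric demand models. arXiv:2109.04615.
\bibitem[Chen et al.(2020)]{csw} Chen, X., Simchi-Levi, D. and Wang, Y. (2020). Privacy-preserving dynamic personalized pricing with demand learning. arXiv:2009.12920.
\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22.
\bibitem[Duchi and Rogers(2019)]{dr} Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. \emph{COLT}.
\bibitem[Edmonds et al.(2020)]{enu} Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. \emph{STOC}.
\bibitem[Elfving(1952)]{elfving} Elfving, G. (1952). Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23.
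\bibitem[Feldman and Talwar(2021)]{ft} Feldman, V. and Talwar, K. (2021). Lossless compression of efficient private local randomizers. \emph{ICML}.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1.
\bibitem[Gy\"orfi et al.(2002)]{gyorfi} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Keskin and Zeevi(2014)]{keskin} Keskin, N. B. and Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. \emph{Operations Research}, 62.
\bibitem[Nambiar et al.(2019)]{nambiar} Nambiar, M., Simchi-Levi, D. and Wang, H. (2019). Dynamic learning and pricing with model misspecification. \emph{Management Science}, 65.
\bibitem[Rohde and Steinberger(2020)]{rohde} Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. \emph{Ann. Statist.}, 48.
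\bibitem[Setlur et al.(2025)]{setlur} Setlur, A., Thaker, P. and Ullman, J. (2025). Lower bounds for public-private learning under distribution shift. arXiv:2507.17895.
\bibitem[Steinberger(2024)]{steinberger} Steinberger, L. (2024). Efficiency in local differential privacy. \emph{Ann. Statist.}, 52.
\bibitem[Studden(1971)]{studden} Studden, W. J. (1971). Elfving's theorem and optimal designs for quadratic loss. \emph{Ann. Math. Statist.}, 42.
\bibitem[Xu and Wang(2023)]{xu} Xu, J. and Wang, Y.-X. (2023). Pricing with contextual elasticity and heteroscedastic valuation. arXiv:2312.15999.
\bibitem[Zhao et al.(2024)]{zjy} Zhao, Z., Jiang, F. and Yu, Y. (2024). Contextual dynamic pricing: Algorithms, optimality, and local differential privacy constraints. arXiv:2406.02424.
\end{thebibliography}

\end{document}
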